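\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\prob}[1]{{\sf Pr}\left(#1\right)}
\newcommand{\E}{{\sf E}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Sampling Beyond Unimodality:\\ The Limit of Approximate Convexity Along Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that between any two points, a function $f:\R^n\to\R_+$ stays above $e^{-\eta}$ times the smaller of its values at those points. Such a function can have any number of modes and arbitrarily poor isoperimetry. We determine the cost of sampling and integrating it from function values. If $f$ is supported in a ball of radius $R$ and is comparable to its maximum on a given ball of radius $r$, then up to a factor polynomial in $n$ and $L=\log(nR/r)$, the cost is $\exp\Theta(\min\{\eta L,\sqrt{n\eta L}\})$ for all $\eta\le\sqrt n$. In particular, valleys of bounded depth along lines suffice for an algorithm polynomial in $n$ and $R/r$. For $s$-harmonic-concave functions with the same slack $\eta$, we show that logarithmic dependence on the diameter is possible at the price $\exp\Theta(\eta(1+ns))$, and at no lower price. Thus polynomial multiplicative error can be tolerated exactly when $s=O(1/n)$: up to a constant factor, the isoperimetric threshold $s=1/(n-1)$ of Chandrasekaran, Deshpande and Vempala is a threshold for all robust algorithms. The main tool is a radial transform that removes the jumps in the volume of level sets.
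\end{abstract}

\section{Introduction}

Most of what is known about efficient sampling and integration in high dimension rests on a condition imposed along every line. Let $f:\R^n\to\R_+$ be given by an oracle for its values, let $\pi_f$ be the distribution with density proportional to $f$, and let $0<\eps\le1/3$. We consider two problems: (i) Sampling: output a point whose law is within total variation distance $\eps$ of $\pi_f$, and (ii) Integration: output a number that lies in $(1\pm\eps)\int f$ with probability at least $1-\eps$. Both have polynomial complexity for indicator functions of convex bodies \cite{DFK} and for logconcave functions \cite{AK,LV06,KV}.

Chandrasekaran, Deshpande and Vempala \cite{CDV} asked how far the condition along lines can be weakened. They showed that $1/(n-1)$-harmonic-concave functions have good isoperimetry, that slightly larger classes do not, and that the ball walk samples smooth functions of this class from a warm start. They also remarked that conditions which permit several modes appear problematic for all of the basic algorithmic tasks. Later work beyond logconcavity includes star-shaped bodies with a large kernel \cite{CDaV}, warm-start sampling of nonconvex bodies with good isoperimetry and volume growth \cite{VW}, and warm-start sampling of smooth heavy-tailed convex measures \cite{MFY}.

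Poor isoperimetry defeats a local random walk, but it is not a lower bound on algorithms. For example, the level sets of a quasi-concave function are convex bodies, and given a ball near the mode they can be treated one at a time. Foster and Jensen \cite{FJ} build a sampler on this observation. That approach needs the condition to hold exactly, whereas logconcave sampling has been known since Applegate and Kannan \cite{AK} to survive multiplicative error. This leads to the following question: which conditions along lines make sampling and integration tractable when they are only required to hold approximately?

We answer this question for harmonic-concave and quasi-concave functions, with upper and lower bounds that match up to the constant in the exponent.

\subsection{From exact to approximate conditions}

Let $\eta\ge0$ and $s>0$. We say that $f$ is
\[
\begin{cases}
\text{\emph{$s$-harmonic-concave with slack $\eta$} if}
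& f(z)\ge e^{-\eta}\left(\lambda f(x)^{-s}+(1-\lambda)f(y)^{-s}\right)^{-1/s},\\[4pt]
\text{\emph{quasi-concave with slack $\eta$} if}
& f(z)\ge e^{-\eta}\min\{f(x),f(y)\},
\end{cases}
\]
whenever $f(x),f(y)>0$, $\lambda\in[0,1]$ and $z=\lambda x+(1-\lambda)y$. For $s=0$ the mean in the first line is the geometric mean. The conditions weaken as $s$ grows, and quasi-concavity is the weakest. It says only that no valley of $\log f$ along a line is deeper than $\eta$.

If $q$ satisfies one of these conditions exactly and $e^{-\eta}q\le f\le q$, then $f$ satisfies it with slack $\eta$. So slack covers adversarial error in the oracle. It is more general than that: already for $s=0$, the logarithmic distance from $f$ to the exact class can be of order $\eta\log n$ \cite{Cho,Lac}. The case $s=0$ is the setting of \cite{AK}, and Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} analyzed hit-and-run for functions uniformly close to logconcave ones. We know of no earlier efficient algorithm, or nontrivial lower bound, for quasi-concave functions with constant slack.

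\subsection{Cliffs}

The new difficulty is that the volume of a level set can jump by an exponential factor when the level changes by $\eta$. We refer to such a jump as a \emph{cliff}. Slack allows an adversary to conceal what lies beyond it.

For instance, let $C$ be a circular cone of half-angle $\pi/6$ with an unknown axis, and let $q(x)=\min\{1,r/\dist(x,C)\}$ on a ball of radius $R$. Outside an exponentially small set of directions, $q$ is within a factor $2$ of $\min\{1,r/\norm{x}\}$. An oracle with slack $\log 2$ may therefore report this radial function on almost every query. Yet when $\log(R/r)$ is a large multiple of $n$, nearly all the mass lies in the exceptional directions.

This example needs many scales between $r$ and $R$. Our main theorem says that every hard example does.

\subsection{Our results}

Let $B$ be the unit ball. Throughout, $n\ge2$ and $R\ge2r$. A Borel function $f:\R^n\to[0,1]$ has \emph{parameters $(r,R,H)$} if $f\ge1/H$ on $rB$ and $f=0$ outside $RB$. The algorithm is given these parameters, $\eta$ and $s$. No smoothness and no warm start are assumed. A function with unbounded support can first be restricted to a ball holding most of its mass, since restriction to a convex set preserves both conditions. Put
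\[
L=\log\frac{nR}{r},\qquad \Lambda=\min\left\{\eta L,\ \sqrt{n\eta L}\right\}.
\]
Our first result requires nothing of $f$ beyond shallow valleys.

\begin{theorem}\label{thm:qc}
Quasi-concave functions with slack $\eta$ and parameters $(r,R,H)$ can be sampled and integrated with
\[
\poly(n,L,H,1/\eps)\cdot e^{O(\Lambda)}
\]
queries and arithmetic operations.
\end{theorem}

Since $e^{\Lambda}\le(nR/r)^{\eta}$, this is polynomial in $n$ and $R/r$ for every fixed $\eta$. The polynomial dependence on $H$ is necessary even when $\eta=0$ (Section \ref{sec:lower}). Harmonic concavity makes the dependence on both $H$ and $R/r$ logarithmic.

\begin{theorem}\label{thm:hc}
For $s\ge0$, $s$-harmonic-concave functions with slack $\eta$ and parameters $(r,R,H)$ can be sampled and integrated with
\[
\poly(n,s,L,\log H,1/\eps)\cdot e^{O(\eta(1+ns))}
\]
queries and arithmetic operations.
\end{theorem}

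Next we show that neither exponent can be improved by any randomized algorithm.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following bounds hold for sampling and for integration, with $\eps=1/3$ and $H=1$.
\begin{enumerate}
\item[(a)] For all $n\ge 2$, $R\ge2r$ and $\eta\le\sqrt n$, quasi-concave functions with slack $\eta$ require at least $ce^{c\Lambda}-1$ queries.
\item[(b)] For all $n\ge2$, $s\ge0$ and $\eta>0$, and all sufficiently large $R/r$, $s$-harmonic-concave functions with slack $\eta$ require at least $\frac1{30}e^{\eta(1+ns)/6}-1$ queries. If $s\le1$ and $\eta\ge1/2$, then $\log(R/r)\ge Cn(\eta+\log n)$ is large enough.
\end{enumerate}
In both parts, the hard functions are within a factor $e^\eta$ of functions with no slack.
\end{theorem}

The table collects the consequences. Its last two columns say whether complexity $\poly(n,\log(R/r))$ is possible when $H$ and $\eps$ are constant.
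\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Condition along lines & Exponent & $e^\eta=2$ & $e^\eta=n$\\
\hline
Logconcave & $\Theta(\eta)$ & Yes & Yes\\
$s=1/(n-1)$, or any $s=O(1/n)$ & $\Theta(\eta)$ & Yes & Yes\\
$s=(\log n)/n$ & $\Theta(\eta\log n)$ & Yes & No\\
$s=1$ & $\Theta(\eta n)$ & No & No\\
Quasi-concave & $\Theta(\Lambda)$ & No, but $\poly(n,R/r)$ & No, even if $R=2r$\\
\hline
\end{tabular}
\end{center}
In the last entry the complexity for $R=2r$ is $n^{\Theta(\log n)}$. For $s=1/(n-1)$, Theorem \ref{thm:hc} has the two features requested at the end of \cite{CDV}, namely logarithmic dependence on the diameter and no smoothness parameter, and it keeps them under polynomial multiplicative error.

The proof of Theorem \ref{thm:qc} does not use the level sets of $f$. It replaces $-\log f(x)$ by a weighted maximum of the values of $-\log f$ on the segment from the origin to $x$. The weights vary by less than a factor $2$, so the slack at most doubles. But they force the new function to decrease at a definite rate towards every point of a chosen level set, and the Brunn--Minkowski inequality then excludes cliffs (Lemma \ref{lem:radial} and Proposition \ref{prop:qc}). This is a quantitative relative of de Finetti's problem of convexifying a quasi-convex function \cite{dF}. Radial transforms of a different kind are used in optimization \cite{Gri}. The sets we obtain are still not convex, and Section \ref{sec:sampling} shows how to round and sample them.

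\section{Preliminaries}

We write $|S|$ for the volume of $S$, $t_+=\max\{t,0\}$ and $\N=\{0,1,2,\dots\}$. Algorithms use real arithmetic, elementary functions and samples from explicit one-dimensional densities. Let
\[
\phi=-\log f,\qquad A_t=\{x:\phi(x)\le t\},\qquad Z=\int f .
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
|A_t|\le e^tZ .
\end{equation}
The \emph{weight} of level $i$ is $w_i=e^{-i}|A_i|/Z\in[0,1]$. We will only need levels up to
\[
i_1=\lceil n\log(R/r)+\log(8H/\eps)\rceil,
\]
because $Z\ge|rB|/H$ gives
\begin{equation}\label{eq:top}
e^{-i_1}|RB|\le\eps Z/8 .
\end{equation}

For $S\subseteq\R^n$, let $J(S)$ be the union of all segments with both endpoints in $S$. Each of our conditions implies $J(A_t)\subseteq A_{t+\eta}$. Put $\ell=\lceil\log_2(n+1)\rceil\le n$. By Carath\'eodory's theorem, applying $J$ to $S$ a total of $\ell$ times yields $\conv S$, as in \cite{Cho}.

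All our bounds on cliffs come from the following lemma.

\begin{lemma}\label{lem:bm}
Let $W,W',S$ be bounded Borel sets with $S\ne\emptyset$ and $e^{-b}W+(1-e^{-b})S\subseteq W'$, where $b\ge0$. If $w|W|\le e^t|S|$ for some $w\in[0,1]$ and $t\ge0$, then
\[
w|W|\le e^{b\min\{n,t\}}|W'| .
\]
\end{lemma}
\begin{proof}
The set $W'$ contains a translate of $e^{-b}W$, so $|W'|\ge e^{-nb}|W|$. Let $\delta=1-e^{-b}\le\min\{1,b\}$. The Brunn--Minkowski inequality gives $|W'|\ge|W|^{1-\delta}|S|^\delta\ge(we^{-t})^\delta|W|\ge we^{-bt}|W|$.
\end{proof}

We also quote two known results. The first is a case of McCann's displacement convexity theorem, in which the coupling is given by the Brenier map.

\begin{lemma}[\cite{McC}]\label{lem:mccann}
Let $\rho_0,\rho_1$ be bounded probability densities with bounded support. There are jointly distributed $X_0\sim\rho_0$ and $X_1\sim\rho_1$ such that $(1-t)X_0+tX_1$ has a density $\rho_t$ for each $t\in[0,1]$, and $t\mapsto\int\rho_t^2$ is convex.
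\end{lemma}

The second is the $\eps$-net theorem for complements of slabs, which have VC dimension $O(n)$.

\begin{lemma}[\cite{BEHW}]\label{lem:net}
Draw $N=\lceil C(n+\log(1/\gamma))\rceil$ independent points from a distribution on $\R^n$, where $C$ is a large absolute constant. With probability at least $1-\gamma$, every closed slab containing all the points has measure at least $1/2$.
\end{lemma}

\section{Isoperimetry and level sets}

A level set of a function with slack need not be connected. What survives of isoperimetry is that every set $S$ is well connected inside $J(S)$. We state this as a Poincar\'e inequality. The transport argument follows the one given for convex sets by Brasco and Santambrogio \cite{BS}.

\begin{lemma}\label{lem:poincare}
Let $S,S^*$ be Borel sets with $J(S)\subseteq S^*$, and let $S$ have positive volume and diameter at most $D$. For every $v\in C^1(\R^n)$,
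\[
\min_{c\in\R}\int_S(v-c)^2\le D^2\int_{S^*}\norm{\nabla v}^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $\int_Sv=0$ and that $a=\int_Sv_+=\int_S(-v)_+$ is positive. Apply Lemma \ref{lem:mccann} to $\rho_0=(-v)_+1_S/a$ and $\rho_1=v_+1_S/a$. Each $\rho_t$ is concentrated on $S^*$ and satisfies $\int\rho_t^2\le a^{-2}\int_Sv^2$. Therefore
\[
\frac1a\int_Sv^2=\E\left[v(X_1)-v(X_0)\right]\le D\int_0^1\!\!\int_{S^*}\norm{\nabla v}\rho_t\,dx\,dt
\le\frac Da\left(\int_{S^*}\norm{\nabla v}^2\right)^{1/2}\left(\int_Sv^2\right)^{1/2}.\qedhere
\]
\end{proof}

The inequality is useful when $S^*$ is not much larger than $S$. We therefore look for a slowly shrinking sequence of sets, each well connected inside the previous one.

A \emph{ladder} of length $m$ with parameter $\kappa\in(0,1]$ is a sequence of Borel sets $RB=W_0\supseteq W_1\supseteq\dots\supseteq W_m$, given by membership oracles, such that for $0\le j<m$:
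\begin{enumerate}
\item[(L1)] $J(W_{j+1})\subseteq W_j$;
\item[(L2)] from any point $y\in W_{j+1}$ we can compute a vector $v$ with $v+\kappa\conv W_{j+1}\subseteq W_j$.
\end{enumerate}
In our ladders $v$ will be $0$ or $(1-\kappa)y$. We say that the ladder \emph{reaches level $i$ at cost $T$} if
\begin{equation}\label{eq:cost}
A_i\subseteq W_m,\qquad |W_m|\le Te^iZ,\qquad \kappa\ge1/T,\qquad w_i|W_j|\le T|W_{j+1}|\quad(0\le j<m).
\end{equation}
The last inequality says little when $w_i$ is tiny, but such a level contributes little to $Z$.

\subsection{Ladders for quasi-concave functions}

Let $f$ be quasi-concave with slack $\eta$, and fix a level $i\ge\log H$, so that $rB\subseteq A_i$. Put $\bar\phi=\min\{\phi,i_1\}$. Truncation preserves the slack:
\begin{equation}\label{eq:slack}
\bar\phi(z)\le\max\{\bar\phi(x),\bar\phi(y)\}+\eta\qquad\text{for }z\in[x,y].
\end{equation}
For a grid size $\theta>0$, define the \emph{radial transform}
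\[
\Psi(x)=\max_{a\in\theta\N}\ e^{a/(3L)}\left(\bar\phi(\mu(a)x)-i\right)_+\quad(x\in RB),
\qquad\text{where }\mu(a)=\frac{n+1}{n+e^a}.
\]
If $a\ge2L$, then $\mu(a)\le r/R$ and the corresponding term is zero. Hence $\Psi(x)$ can be computed with at most $1+2L/\theta$ queries, and in every term that matters the factor $e^{a/(3L)}$ lies in $[1,2]$.

\begin{lemma}\label{lem:radial}
The function $\Psi$ takes values in $[0,2i_1]$ and has the following properties.
\begin{enumerate}
\item[(i)] $\Psi\le2\eta$ on $A_i$, and $|\{\Psi\le t\}|\le e^{i+t}Z$ for all $t\ge0$.
\item[(ii)] $\Psi(z)\le\max\{\Psi(x),\Psi(y)\}+2\eta$ for $x,y\in RB$ and $z\in[x,y]$.
\item[(iii)] For $x\in RB$, $y\in A_i$ and $b\in\theta\N$,
\[
\Psi\left(e^{-b}x+(1-e^{-b})\frac n{n+1}\,y\right)\le e^{-b/(3L)}\,\Psi(x)+2\eta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The range is clear from $\bar\phi\le i_1$. If $x\in A_i$, then $\bar\phi\le i+\eta$ on $[0,x]$ by \eqref{eq:slack}, so $\Psi(x)\le2\eta$. The term $a=0$ shows that $\{\Psi\le t\}\subseteq\{x\in RB:\bar\phi(x)\le i+t\}$. This set has volume at most $e^{i+t}Z$, by \eqref{eq:markov} if $i+t<i_1$ and by \eqref{eq:top} otherwise. This proves (i). For (ii), apply \eqref{eq:slack} to each segment $[\mu(a)x,\mu(a)y]$ with $a<2L$.

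For (iii), let $z\in RB$ be the argument of $\Psi$ on the left. Fix $a\in\theta\N$ with $a<2L$, and put $\lambda=(1-e^{-b})n/(n+e^a)\in[0,1]$. Then $1-\lambda=e^{-b}(n+e^{a+b})/(n+e^a)$, and so
\[
\mu(a)z=(1-\lambda)\,\mu(a+b)x+\lambda y .
\]
Since $\bar\phi(y)\le i$, inequality \eqref{eq:slack} gives
\[
\left(\bar\phi(\mu(a)z)-i\right)_+\le\left(\bar\phi(\mu(a+b)x)-i\right)_++\eta\le e^{-(a+b)/(3L)}\Psi(x)+\eta .
\]
Multiply by $e^{a/(3L)}\le2$ and take the maximum over $a$.
\end{proof}

Property (iii) is what $\phi$ itself lacks. A quasi-convex function can be constant on a large region and then fall abruptly, while $\Psi$ must decrease at a definite rate.

\begin{prop}\label{prop:qc}
Suppose $1/L\le\eta\le nL$ and $i\ge\log H$. There is an explicit ladder that reaches level $i$ at cost $T=e^{1+\ell+37\Lambda}$. Its length and the cost of a membership query are $\poly(n,i_1,L,\Lambda)$.
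\end{prop}
\begin{proof}
The bounds on $\eta$, together with $L\ge1$, give $\Lambda\ge\max\{1,\eta\}$. Let $m\ge0$ be the least integer with $12\Lambda+4\eta m\ge2i_1$, and set
\[
t_j=12\Lambda+4\eta(m-j),\qquad\theta=1/t_0,\qquad W_j=\{x\in RB:\Psi(x)\le t_j\}.
\]
Then $W_0=RB$, $m\le i_1L+1$ and $t_0\le2i_1+12\Lambda$, which gives the claims about length and membership queries. Lemma \ref{lem:radial}(ii) gives (L1), and Lemma \ref{lem:radial}(i) gives the first two conditions of \eqref{eq:cost}.

For (L2), let $t=t_{j+1}$ and $z\in\conv W_{j+1}$. Applying (ii) $\ell$ times, we get
\[
\Psi(z)\le t+2\eta\ell\le t\,e^{\eta\ell/(6\Lambda)}.
\]
Let $b$ be the least element of $\theta\N$ with $b\ge\ell\eta L/(2\Lambda)$. By (iii) with $y=0$, we have $\Psi(e^{-b}z)\le t+2\eta\le t_j$. So (L2) holds with $v=0$ and $\kappa=e^{-b}$. Since $\eta L/\Lambda=\max\{1,\Lambda/n\}$ and $\ell\le n$, we have $b\le1+\ell+\Lambda$, and hence $\kappa\ge1/T$.

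It remains to compare consecutive volumes. Now let $t=t_j$, and let $b$ be the least element of $\theta\N$ with $b\ge36\eta L/t$. Since $\theta\le\eta L/t$, we have $b\le37\eta L/t$. Since $6\eta/t\le1/2$,
\[
e^{-b/(3L)}\,t+2\eta\le e^{-12\eta/t}\,t+2\eta\le(1-6\eta/t)\,t+2\eta=t_{j+1}.
\]
Thus (iii) shows that $e^{-b}W_j+(1-e^{-b})S\subseteq W_{j+1}$ for $S=\frac n{n+1}A_i$. By (i),
\[
(w_i/e)|W_j|\le e^t|A_i|/e\le e^t|S| .
\]
Lemma \ref{lem:bm} gives $w_i|W_j|\le e^{1+b\min\{n,t\}}|W_{j+1}|$. Finally,
\[
b\min\{n,t\}\le37\min\{n\eta L/t,\ \eta L\}\le37\Lambda,
\]
because either $\eta L=\Lambda$, or else $n\eta L/t=\Lambda^2/t\le\Lambda$.
\end{proof}

\subsection{Ladders for $s$-harmonic-concave functions}

Here the level sets of $f$ can be used directly. We only need to connect the largest of them to the ball $RB$.

\begin{prop}\label{prop:hc}
Let $f$ be $s$-harmonic-concave with slack $\eta$, and suppose $\Lambda_s=\eta(1+ns)\ge1$. For every $i\ge0$ there is an explicit ladder that reaches level $i$ at cost $T=ne^{6\Lambda_s}$. Its length is $\poly(n,s,L,\log H)$, and a membership query uses one value of $f$.
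\end{prop}
\begin{proof}
Let $e_s(t)=(e^{st}-1)/s$, with $e_0(t)=t$. For $u<t$, $x\in A_t$ and $y\in A_u$, the definition gives
\[
\phi(\lambda x+(1-\lambda)y)\le\eta+u+e_s^{-1}\left(\lambda\,e_s(t-u)\right).
\]
The function $e^{-st}e_s(t)/t$ is nonincreasing on $(0,\infty)$. Consequently, for $0\le\Delta\le t-u$,
\begin{equation}\label{eq:mix}
\lambda A_t+(1-\lambda)A_u\subseteq A_{t-\Delta+\eta}\qquad\text{whenever }0\le\lambda\le e^{-s\Delta}\left(1-\frac\Delta{t-u}\right).
\end{equation}
We use this in two ways. First, $\conv A_t\subseteq A_{t+\ell\eta}$. Apply \eqref{eq:mix} to the levels $t+\ell\eta$ and $t$, with $\Delta=(\ell-1)\eta$. For $\kappa=e^{-s\ell\eta}/\ell\ge1/T$ we obtain
\begin{equation}\label{eq:hull}
\kappa\conv A_t+(1-\kappa)y\subseteq A_{t+2\eta}\qquad\text{for all }y\in A_t .
\end{equation}
Second, take $\Delta=3\eta$ and use $1-x\ge e^{-2x}$ on $[0,1/2]$. This yields
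\begin{equation}\label{eq:contract}
e^{-b}A_t+(1-e^{-b})A_u\subseteq A_{t-2\eta}\qquad\text{if }t-u\ge6\eta\text{ and }b\ge3s\eta+\frac{6\eta}{t-u}.
\end{equation}

Let $\bar t$ be the least element of $i+4\eta+2\eta\N$ that is at least $\log H+n+4\eta$. Let $\nu=e^{6\Lambda_s/n}$, and let $K$ be the least integer with $\nu^Kr\ge R$. The ladder is
\[
RB\cap\nu^KA_{\bar t},\ \ \dots,\ \ RB\cap\nu A_{\bar t},\ \ A_{\bar t},\ \ A_{\bar t-2\eta},\ \ \dots,\ \ A_{i+4\eta}.
\]
Its first set is $RB$, and its length is as claimed because $\Lambda_s\ge1$. The first two conditions of \eqref{eq:cost} follow from \eqref{eq:markov}.

Consider a step from $A_t$ to $A_{t-2\eta}$, so that $t-i\ge6\eta$. Property (L1) holds by the slack condition and (L2) holds by \eqref{eq:hull}. To compare volumes we may assume $w_i>0$. Apply \eqref{eq:contract} with $u=i$ and $b=3s\eta+6\eta/(t-i)$. We have $w_i|A_t|\le e^{t-i}|A_i|$ and $b\min\{n,t-i\}\le6\Lambda_s$. So Lemma \ref{lem:bm} gives $w_i|A_t|\le e^{6\Lambda_s}|A_{t-2\eta}|$.

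Now consider a step from $W=RB\cap\nu^{k+1}A_{\bar t}$ to $W'=RB\cap\nu^kA_{\bar t}$, where $k\ge0$. Apply \eqref{eq:contract} with $t=\bar t+2\eta$, $u=\log H$ and $b=6\Lambda_s/n$. Since $0\in A_u$, we get $A_{\bar t+2\eta}\subseteq\nu A_{\bar t}$. Hence $W\supseteq RB\cap\nu^kA_{\bar t+2\eta}\supseteq W'$. Properties (L1) and (L2) follow as before, after scaling by $\nu^k$, because $RB$ is convex. Finally $\nu^{-1}W\subseteq W'$, so $|W|\le e^{6\Lambda_s}|W'|$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We now show that mass can be hidden behind cliffs of the heights found above. The strategy of concealing a random direction behind a symmetric function is the one used for erroneous oracles in optimization by Singer and Vondr\'ak \cite{SV}.

\begin{lemma}\label{lem:hide}
Let $f_0$ be a fixed member and $f$ a random member of a class of functions. Suppose that always $\int f\ge5\int f_0>0$, and that $\prob{f(x)\ne f_0(x)}\le p$ for every $x$. Then sampling or integrating the class with $\eps=1/3$ requires at least $1/(3p)-1$ queries.
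\end{lemma}
\begin{proof}
Run an algorithm that makes at most $q$ queries on $f_0$ and on $f$, with the same random choices. The two runs agree unless a query of the first run falls in $\{f\ne f_0\}$, which has probability at most $qp$. No estimate is correct for both integrals, so integration needs $qp\ge1/3$. The output of a sampler run on $f$ lies in $\{f\ne f_0\}$ with probability at most $(q+1)p$, while $\pi_f(\{f\ne f_0\})\ge4/5$. So sampling needs $(q+1)p\ge4/5-1/3>1/3$.
\end{proof}

As a first application, let $H\ge10$ and $f_0=1_{RB}/H$, and raise $f_0$ to $1$ on a random circular cone that occupies a fraction $5/H$ of $RB$. The result is exactly quasi-concave. So Theorem \ref{thm:qc} needs $\Omega(H)$ queries even when $\eta=0$.

Both parts of Theorem \ref{thm:lower} use the following construction.

\begin{lemma}\label{lem:cone}
Let $k\ge2$ and $0<\rho<1$. There are a random convex cone $C\subseteq\R^k$ and a random function $g$ on $\R^k$ such that:
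\begin{enumerate}
\item[(i)] $\dist(y,C)\le g(y)\le\min\{\norm y,\ \rho^{-2}\dist(y,C)\}$ for all $y$;
\item[(ii)] $\prob{g(y)\ne\norm y}\le\rho^{k-1}$ for every $y$;
\item[(iii)] $C$ occupies at least a fraction $(\rho(1-\rho)/2)^k$ of the unit ball.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha=\arcsin\rho-\arcsin\rho^2$. Let $C$ be the circular cone of half-angle $\alpha$ around a uniformly random unit vector $u$, and let $g(y)=\min\{\norm y,\rho^{-2}\dist(y,C)\}$. Then (i) is clear.

If the angle $\omega$ between $y$ and $u$ is at least $\arcsin\rho$, then $\dist(y,C)\ge\rho^2\norm y$, so $g(y)=\norm y$. The variable $\sin^2\omega$ has density proportional to $v^{(k-3)/2}(1-v)^{-1/2}$ on $[0,1]$. The substitution $v\mapsto\rho^2v$ shows that $\prob{\sin\omega\le\rho}\le\rho^{k-1}$, which gives (ii).

For (iii), the ball of radius $\frac12\sin\alpha$ around $u/2$ lies in $C$ and in the unit ball, and $\sin\alpha\ge\rho-\rho^2$.
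\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
By taking $c$ small, we may assume that $\Lambda$ exceeds a large constant. Then $L$ is large too, since $\Lambda\le\sqrt nL\le Le^{L/2}$. Set
\[
k=\min\left\{n,\left\lfloor\frac{\eta L}{240}\right\rfloor\right\},\qquad d=\sqrt{\frac{\eta L}{60k}},\qquad\beta=\frac\eta{2d}.
\]
Then $2\le k\le\sqrt nL$, $2\le d\le\max\{3,\sqrt L\}$ and $kd\ge\Lambda/170$. Apply Lemma \ref{lem:cone} with $\rho=e^{-d}$. Writing $y$ for the first $k$ coordinates of $x$, define
\[
f(x)=\min\left\{1,\left(\frac{2r\,(1-\norm x/R)}{g(y)}\right)^\beta\right\}\qquad\text{for }\norm x<R,
\]
with value $1$ where $g(y)=0$, and let $f(x)=0$ for $\norm x\ge R$. Define $f_0$ and $q$ in the same way, with $\norm y$ and $\dist(y,C)$ respectively in place of $g(y)$.

The function $\dist(y,C)$ is convex and $1-\norm x/R$ is concave, so $q$ is quasi-concave. The same holds for $f_0$. By Lemma \ref{lem:cone}(i), $e^{-\eta}q=\rho^{2\beta}q\le f\le q$. Since $R\ge2r$, we have $f=f_0=1$ on $rB$. Moreover $f(x)=1$ when $y\in C$ and $\norm x<R$. As $\rho\le1/3$, Lemma \ref{lem:cone}(iii) gives
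\[
\int f\ge e^{-2kd}|RB| .
\]

To bound $\int f_0$, let $X$ be uniform in $B$ and let $Y$ consist of its first $k$ coordinates. We have $\prob{1-\norm X>3kd/n}\le e^{-3kd}$. If $\omega_k$ denotes the volume of the unit ball in $\R^k$, then Stirling's formula gives, for an absolute constant $C_0$,
\[
\prob{\norm Y<\tau}\le\tau^k\,\frac{\omega_k\,\omega_{n-k}}{\omega_n}\le\left(C_0\tau\sqrt{n/k}\right)^k .
\]
The right side equals $e^{-3kd}$ for $\tau=e^{-3d}\sqrt{k/n}/C_0$. Outside these two events,
\[
\log\frac{R\norm Y}{2r(1-\norm X)}\ge\log\left(\frac Rr\sqrt{\frac nk}\cdot\frac{e^{-3d}}{6C_0d}\right)\ge\frac L4-O(\sqrt L)\ge\frac L{10},
\]
and so $f_0(RX)\le e^{-\beta L/10}=e^{-3kd}$. Since $kd\ge4$, we conclude that $\int f_0\le3e^{-3kd}|RB|\le\frac15\int f$. Lemma \ref{lem:hide} now applies with $p=e^{-(k-1)d}\le e^{-\Lambda/340}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
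Suppose first that $ns>5$. Apply Lemma \ref{lem:cone} with $k=n$ and $\rho=e^{-s\eta/2}$. On $RB$ define
\[
f=\max\{1,g/r\}^{-1/s},\qquad f_0=\max\{1,\norm{\cdot}/r\}^{-1/s},\qquad q=\max\{1,\dist(\cdot,C)/r\}^{-1/s},
\]
and let all three vanish elsewhere. Both $f_0$ and $q$ are exactly $s$-harmonic-concave, $e^{-\eta}q\le f\le q$, and $f=f_0=1$ on $rB$. Polar coordinates and Lemma \ref{lem:cone}(iii) give
\[
\int f_0\le\frac{ns}{ns-1}\left(\frac rR\right)^{1/s}|RB|\le2\left(\frac rR\right)^{1/s}|RB|,\qquad
\int f\ge\left(\frac{\rho(1-\rho)}2\right)^n|RB| .
\]
Since $1/(1-\rho)\le1+2/(s\eta)$, we have $\int f\ge5\int f_0$ as soon as
\[
\log\frac Rr\ge s\log10+ns\left(\frac{s\eta}2+\log\left(2+\frac4{s\eta}\right)\right).
\]
For $5/n<s\le1$ and $\eta\ge1/2$, the right side is $O(n(\eta+\log n))$. Lemma \ref{lem:hide} applies with $p=e^{-(n-1)s\eta/2}\le e^{-\eta(1+ns)/6}$.

Now suppose that $ns\le5$. It is enough to prove the bound $e^\eta/30-1$, so we may assume $e^\eta\ge30$. Take $(R/r)^n\ge e^\eta$. Let $f_0$ equal $1$ on $rB$ and $e^{-\eta}$ on the rest of $RB$, so that $\int f_0\le2e^{-\eta}|RB|$. Obtain $f$ by raising $f_0$ to $1$ on a random circular cone that occupies a fraction $p=10e^{-\eta}$ of $RB$. Both functions are within a factor $e^\eta$ of $1_{RB}$, and Lemma \ref{lem:hide} applies.
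\end{proof}

\section{Sampling and integration}\label{sec:sampling}

We descend a ladder one set at a time, as in the multiphase method of \cite{DFK}. The algorithm does not know the weights $w_i$, so it must detect a cliff when it meets one. It can do so because sampling a set requires information only about the sets above it.

\begin{theorem}\label{thm:ladder}
Given a ladder of length $m$ with parameter $\kappa$, and numbers $T\ge1$ and $0<\gamma<1$, there is an algorithm that uses $\poly(n,m,T,1/\kappa,1/\gamma)$ operations and membership queries, and either rejects or returns a number $\widehat V$ and a sampler. With probability at least $1-\gamma$, the following hold.
\begin{enumerate}
\item[(i)] If it rejects, then $|W_j|>T|W_{j+1}|$ for some $j$.
\item[(ii)] Otherwise $|W_m|>0$ and $\widehat V\in(1\pm\gamma)|W_m|$. Moreover, for any $\zeta>0$, the sampler produces a point within total variation distance $\zeta$ of uniform on $W_m$, at cost $\poly(n,m,T,1/\kappa,1/\gamma,1/\zeta)$.
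\end{enumerate}
\end{theorem}

\subsection{Rounding}

Random points can miss a remote part of a nonconvex set $S$. The next lemma shows that no such part exists when $J(S)$ has small volume.

\begin{lemma}\label{lem:round}
Let $S,S^*$ be bounded Borel sets with $J(S)\subseteq S^*$ and $0<|S^*|\le T|S|$. From $N=O(n+\log(1/\gamma))$ independent uniform points of $S$, we can compute in time $\poly(N)$ a point $c$ and a centered ellipsoid $E$ such that, with probability at least $1-\gamma$,
\[
c+E\subseteq\conv S\subseteq c+48nNT\,E .
\]
\end{lemma}
\begin{proof}
Assume that the points $x_1,\dots,x_N$ satisfy the conclusion of Lemma \ref{lem:net}. In particular they do not lie in a hyperplane. Choose affine coordinates in which $\sum x_k=0$ and $\sum x_kx_k^T=I$. For a unit vector $u$, the numbers $u\cdot x_k$ have sum $0$ and sum of squares $1$. So they all lie in $[-1,1]$, and the largest is at least $1/(2N)$. Thus $\conv S$ contains $E=B/(2N)$, and we take $c=0$.

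Let $y\in S$ be nonzero, let $u=y/\norm y$, and let $S_0=\{x\in S:|u\cdot x|\le1\}$. Then $|S_0|\ge|S|/2$. Consider the sets $(1-\lambda)S_0+\lambda y$, where $\lambda$ runs over the multiples of $3/\norm y$ in $[0,1/(2n)]$. They are disjoint, as their projections on $u$ are disjoint. Each lies in $S^*$ and has volume at least $|S|/4$, and there are at least $\norm y/(6n)$ of them. Hence $\norm y\le24nT$.
\end{proof}

\subsection{The walk and its mixing time}

For $h>0$, let $Q=(-h,h)^n$, and let $\psi$ be the $C^1$ probability density
\[
\psi(x)=1_Q(x)\prod_{k=1}^n\frac1h\cos^2\frac{\pi x_k}{2h}.
\]
If $\xi\sim\psi$, then $\nabla\log\psi(\xi)$ has independent coordinates with mean $0$ and variance $\pi^2/h^2$.

The \emph{walk} on a bounded Borel set $\Omega$ moves from $x$ to $x+\xi-\xi'$ if that point lies in $\Omega$, and otherwise stays at $x$. Here $\xi,\xi'\sim\psi$ are independent. Its operator $P$ on $L^2(\Omega)$ is the sum of a nonnegative multiplication operator and the compression to $\Omega$ of convolution with $\psi*\psi$. So $P$ is self-adjoint and $0\preceq P\preceq I$. Its Dirichlet form is
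\begin{equation}\label{eq:dirichlet}
\En(u)=\langle u,(I-P)u\rangle=\frac12\int_{\R^n}\int_\Omega\int_\Omega(u(x)-u(y))^2\,\psi(x-z)\psi(y-z)\,dx\,dy\,dz .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $S$ be a Borel set of positive volume with $J(S)+2Q\subseteq\Omega$, and let $S+Q$ have diameter at most $D$. Put $G=1+\pi^2D^2/h^2$. Then every bounded Borel function $u$ on $\Omega$ satisfies
\[
\min_{c\in\R}\int_S(u-c)^2\le G\,\En(u).
\]
\end{lemma}
\begin{proof}
Extend $u$ by zero, and let $v(z)$ and $\sigma^2(z)$ be the mean and variance of $u(z+\xi)$. Then $v$ is $C^1$, and
\[
\nabla v(z)=-\E\left[(u(z+\xi)-v(z))\,\nabla\log\psi(\xi)\right].
\]
By Cauchy--Schwarz in each direction, $\norm{\nabla v}\le\pi\sigma/h$. The open set $S^*=J(S)+Q$ contains $J(S+Q)$. For $z\in S^*$ we have $z+Q\subseteq\Omega$, so \eqref{eq:dirichlet} gives $\int_{S^*}\sigma^2\le\En(u)$. Choose $c$ by applying Lemma \ref{lem:poincare} to $v$ on $S+Q$. Then
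\[
\int_S(u-c)^2\le\int_{S+Q}\E\,(u(z+\xi)-c)^2\,dz=\int_{S+Q}\left(\sigma^2+(v-c)^2\right)\le G\int_{S^*}\sigma^2\le G\,\En(u).\qedhere
\]
\end{proof}

The walk need not mix on $\Omega$, which may even be disconnected. We therefore observe it only when it visits the set that we want to sample.

\begin{lemma}\label{lem:step}
In the setting of Lemma \ref{lem:gap}, let $S'\subseteq S$ be a Borel set with $|\Omega|\le M|S'|$, and let $0<\zeta<1$. Given a uniform point of $S$ and membership oracles for $\Omega$ and $S'$, we can produce a point within total variation distance $\zeta$ of uniform on $S'$ in $\poly(G,M,1/\zeta)$ steps of the walk.
\end{lemma}
\begin{proof}
Run the walk $X_0,X_1,\dots$ from the given point, and let $0\le\tau_0<\tau_1<\cdots$ be the times at which it lies in $S'$. Set
\[
N=\lceil32GM/\zeta^2\rceil,\qquad t=\lceil2G\log(12N/\zeta)\rceil .
\]
Draw an independent $b\sim\mathrm{Binomial}(t,1/2)$ and output $X_{\tau_b}$. If this takes more than $N+12NtM/\zeta$ steps, stop and output an arbitrary point.

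We first bound $\tau_0$. Let $u(x)$ be the probability that $\tau_0>N$ when $X_0=x$. Then $u=0$ on $S'$, and $u=P_0^N1$ on $\Omega\setminus S'$, where $P_0$ is the compression of $P$ to $\Omega\setminus S'$. By the spectral theorem,
\[
\En(u)=\langle1,P_0^{2N}(I-P_0)1\rangle\le\frac{|\Omega|}{2N}.
\]
The minimizing constant $c$ in Lemma \ref{lem:gap} satisfies $c^2|S'|\le G\En(u)$. Hence
\[
\prob{\tau_0>N}^2\le\frac1{|S|}\int_Su^2\le\frac{2G\En(u)}{|S|}+2c^2\le\frac{4G\En(u)}{|S'|}\le\frac{2GM}N\le\frac{\zeta^2}{16}.
\]
Each $X_k$ has density at most $1/|S|$. So, conditioned on $\tau_0\le N$, the law of $X_{\tau_0}$ is at most $\frac43(N+1)\le3N$ times the uniform law on $S'$.

The sequence $(X_{\tau_k})$ is a Markov chain on $S'$, with operator
\[
P'=\sum_{k\ge0}1_{S'}P\left(1_{\Omega\setminus S'}P\right)^k1_{S'} .
\]
Each term is self-adjoint, and almost every point returns by Poincar\'e recurrence. Thus $P'$ is reversible for the uniform law on $S'$. By Kac's formula, the mean return time from that law is at most $|\Omega|/|S'|\le M$.

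For a bounded function $g$ on $S'$, let $\tilde g(x)=\E\left[g(X_{\tau_0})1_{\tau_0<\infty}\mid X_0=x\right]$. The function $(I-P)\tilde g$ vanishes off $S'$ and equals $(I-P')g$ on $S'$. By Lemma \ref{lem:gap},
\[
\langle g,(I-P')g\rangle=\En(\tilde g)\ge\frac1G\min_c\int_{S'}(g-c)^2 .
\]
So on functions of mean zero, the spectrum of $(I+P')/2$ lies in $[0,1-1/(2G)]$.

Now condition on $\tau_0\le N$. The point $X_{\tau_b}$ results from $t$ steps of $(I+P')/2$, so its distance from uniform is at most $\sqrt{3N}e^{-t/(2G)}\le\zeta/4$. The expectation of $\tau_b-\tau_0$ is at most $3NtM$, so we stop early with probability at most $\zeta/4$. The conditioning costs a further $\zeta/4$.
\end{proof}

\subsection{Descending a ladder}

\begin{proof}[Proof of Theorem \ref{thm:ladder}]
The case $m=0$ is trivial. Put $W_{-1}=W_{-2}=RB$. Then (L1) and (L2) remain true for the new indices, with $v=0$. We proceed in stages $j=0,\dots,m-1$, and maintain the following at the start of stage $j$: for every $k<j$ we have $|W_k|\le4T|W_{k+1}|$, and we hold a point of $W_k$ and an ellipsoid with
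\[
c_k+E_k\subseteq\conv W_k\subseteq c_k+D_0E_k,\qquad D_0=O\left(nT(n+\log(m/\gamma))\right).
\]

\emph{These data give a sampler for $W_j$.} Fix $k<j$. By (L2) we can compute a point $p$ with $p+\kappa E_k\subseteq W_{k-1}$. Let $\delta=1/(2n)$. Two applications of (L1) give
\[
(1-\delta)J(W_k)+\delta(p+\kappa E_k)\subseteq W_{k-2}.
\]
Therefore the set $\Omega=(W_{k-2}-\delta p)/(1-\delta)$ contains $J(W_k)+\delta\kappa E_k$. It has a membership oracle, and
\[
|\Omega|\le2|W_{k-2}|\le2(4T)^3|W_{k+1}| .
\]
Use linear coordinates in which $E_k=B$, and take $h=\delta\kappa/(2\sqrt n)$. Lemma \ref{lem:step} applies with $S=W_k$, $S'=W_{k+1}$ and $D=2D_0+1$. Start from a uniform point of $RB$ and apply that lemma for $k=0,\dots,j-1$, each time with error $\zeta/m$. The result is within distance $\zeta$ of uniform on $W_j$, and the cost is polynomial. Given the stored data, separate runs are independent.

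\emph{Stage $j$.} Use samples from $W_j$ to estimate $p_j=|W_{j+1}|/|W_j|$ within additive error $\gamma/(16mT)$. Use further samples to round $W_j$ by Lemma \ref{lem:round}, with $S^*=W_{j-1}$, and keep one of them. With polynomially many exactly uniform samples, each of these two tasks fails with probability at most $\gamma/(3m)$. The number of samples does not depend on $\zeta$. So we can choose an inverse polynomial $\zeta$ for which the whole batch is within distance $\gamma/(3m)$ of an exactly uniform one.

Reject if the estimate $\widehat p_j$ is less than $1/(2T)$. Suppose that no failure has occurred. If we reject, then $p_j<1/T$. If we do not, then $p_j\ge1/(4T)$, so the invariant holds for $j+1$, and $\widehat p_j\in(1\pm\gamma/(4m))p_j$. After the last stage, return $\widehat V=|RB|\prod_j\widehat p_j$ and the sampler for $W_m$. The total failure probability is at most $\gamma$.
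\end{proof}

We can now prove the two upper bounds.

\begin{proof}[Proof of Theorems \ref{thm:qc} and \ref{thm:hc}]
Consider first Theorem \ref{thm:qc}. If $\eta>nL$, then $Z/|RB|\ge(r/R)^n/H\ge e^{-\Lambda}/H$, and rejection sampling from $RB$ solves both problems. Otherwise replace $\eta$ by $\max\{\eta,1/L\}$, which replaces $\Lambda$ by $\max\{\Lambda,1\}$. Put $i_0=\lceil\log H\rceil$ and use Proposition \ref{prop:qc}. For Theorem \ref{thm:hc}, replace $\eta$ by $\max\{\eta,1/(1+ns)\}$, put $i_0=0$ and use Proposition \ref{prop:hc}.

In both cases, for each integer $i\in[i_0,i_1]$ we have a ladder that reaches level $i$ at cost $T$. Let $U_i$ be its last set. It suffices to solve both problems at a cost polynomial in $n$, $T$, $e^{i_0}$, $i_1$, $1/\eps$ and the lengths of the ladders.

Define shells $F_{i_0}=A_{i_0}$ and $F_i=A_i\setminus A_{i-1}$ for $i>i_0$. Then $F_i\subseteq U_i$, and on $F_i$ the function $f$ is at most $b_i=e^{1+i_0-i}$. Put
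\[
\gamma=\frac\eps{8e^{1+i_0}(i_1+1)},
\]
and apply Theorem \ref{thm:ladder} to each ladder, with $T/\gamma$ in place of $T$. With probability at least $1-\eps/8$ all its conclusions hold, and we assume that they do.

Let $I$ be the set of levels that are not rejected, and let $\widehat V_i\in(1\pm\gamma)|U_i|$ be their estimates. By \eqref{eq:cost}, a rejected level has $w_i<\gamma$, and hence $\int_{F_i}f\le b_i|A_i|\le e^{1+i_0}\gamma Z$. By \eqref{eq:top}, the mass outside $A_{i_1}$ is at most $\eps Z/8$. So $F=\bigcup_{i\in I}F_i$ has $\pi_f(F)\ge1-\eps/4$. Also, by \eqref{eq:cost},
\[
Y=\sum_{i\in I}b_i\widehat V_i\le2e^{1+i_0}(i_1+1)\,TZ .
\]

A \emph{trial} picks $i\in I$ with probability $b_i\widehat V_i/Y$, draws $x$ uniformly from $U_i$, and accepts with probability $1_{F_i}(x)f(x)/b_i$. The density of drawing and accepting $x$ is
\[
\sum_{i\in I}\frac{\widehat V_i}{|U_i|}\cdot\frac{1_{F_i}(x)f(x)}Y\ \in\ (1\pm\gamma)\frac{1_F(x)f(x)}Y .
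\]
Thus an accepted point is within distance $\eps/4+2\gamma\le3\eps/8$ of $\pi_f$. The acceptance probability $p$ satisfies $pY\in(1\pm\eps/3)Z$, so $1/p$ is polynomially bounded.

To sample, output the first accepted point in polynomially many trials. To integrate, estimate $p$ within a factor $1\pm\eps/3$ from polynomially many trials and multiply by $Y$. Choose the number of trials so that either procedure fails with probability at most $\eps/4$. Finally, replace the uniform points by the samplers of Theorem \ref{thm:ladder}, with $\zeta$ equal to $\eps/4$ divided by the number of trials. The errors add up to at most $\eps$.
\end{proof}

\subsection{Discussion}

Three questions remain. First, we have not optimized the polynomial factors, and they are far larger than those known for logconcave functions \cite{KV}. Second, when $s$ is finite and $H$ is bounded, Theorems \ref{thm:qc} and \ref{thm:hc} both apply. We have shown that the exponent $\eta(1+ns)$ is optimal once $R/r$ is large, but we do not know whether the smaller of the two exponents is optimal for every combination of $s$ and $R/r$. Third, we have not treated maximization. It would be interesting to know the best approximation factor for $\max f$ that is achievable in polynomial time for $s$-harmonic-concave functions with slack.

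\end{document}
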